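# Multitask Mixing, One Round at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a forecaster that faces several online prediction tasks and competes, on each task, with the best expert from a small common pool. Abernethy, Bartlett and Rakhlin gave an efficient mixing algorithm for this problem. We present a simpler proof of their loss bound, for the same algorithm and with the same constants. The proof follows a single product of $m$ numbers, one for each expert in the pool, through a single round. The global counting and optimization steps of the original argument are replaced by the identity $\frac21\cdot\frac32\cdots\frac{m}{m-1}=m$.

## 1 Introduction

In prediction with expert advice, a *forecaster* repeatedly merges the opinions of $N$ *experts* into a prediction, and is charged a loss once the outcome is known. Its total loss is measured against a comparator chosen in hindsight. The book [1] gives the general theory.

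Abernethy, Bartlett and Rakhlin [2] introduced a version in which every round belongs to one of $K$ *tasks*. The comparator picks an expert for each task, but may use only $m$ experts in all. Their Multitask Mixing Algorithm stores a weight vector per task and, whenever the task changes, mixes these vectors in a way that favors recent tasks. Their main theorem (Theorem 3 of [2], with its two corollaries) bounds the loss of this algorithm with a complexity term of $m\ln\frac{N}{m-2}$, plus $3\ln m$ for each run of rounds spent on one task.

The proof in [2], which adapts Bousquet and Warmuth [3], has two stages. First, relative entropies are telescoped along $m$ interleaved subsequences of rounds. This leaves a sum of logarithms of recency ranks, whose individual terms can be as large as $\ln K$. Second, the ranks are bounded by waiting times, the waiting times are summed over the whole sequence, and their product is maximized subject to that sum. The second stage is the classical analysis of move-to-front coding [4, 5].

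We know of no other proof for this algorithm. Later work analyzes different forecasters, based on shared updates [6, 7] or on exponentially many "specialists" whose weights are maintained implicitly [8, 9]. The specialist forecasters do not pay for task switches at all.

Our contribution is a proof that needs no second stage. We divide the stored weight of each expert in the pool by the square of its recency rank, and multiply the $m$ quotients. Recalling an old expert then costs a factor $m$, however long it has waited. The aging of all the other experts costs at most $m^2$ in total, because their ranks are *distinct*. These two factors give the term $3\ln m$.

Several ingredients are borrowed. Bounding a mixture by the component that last served the same expert is the idea of [3], also used in [2]. Ratios of weights replace relative entropies in [6]. A product of weights over a pool of experts appears, in logarithmic form, in the analysis of Soft-Bayes [10], and potential functions for move-to-front lists go back to [11]. What we add is the discounting by rank and the resulting one-round inequality.

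Section 2 fixes notation. Section 3 describes the algorithm and proves the theorem. Section 4, which is not needed for that proof, shows that a similar product gives the bound of [8] without specialists. A standard inequality and two boundary matters are treated in Appendix A.

## 2 Formal Setting

On round $t=1,\dots,T$ the forecaster sees a task $\kappa(t)\in[K]$ and the experts' predictions $\boldsymbol f^t\in[0,1]^N$. It selects a probability vector $\boldsymbol z^t$ and predicts $\hat p^t=\boldsymbol z^t\cdot\boldsymbol f^t$. The outcome $y^t$ then determines the losses $\hat\ell^t=\ell(\hat p^t,y^t)$ and $\ell_i^t=\ell(f_i^t,y^t)$. The function $\ell$ takes values in $[0,1]$ and is convex in its first argument. We write $\hat L^T=\sum_t\hat\ell^t$ and $L^T_{k,i}=\sum_{t:\kappa(t)=k}\ell^t_i$.

A *switch* is a round $t\ge2$ with $\kappa(t)\ne\kappa(t-1)$. A *block* is a maximal run of rounds with the same task. Thus a block is opened by round 1 and by every switch.

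### 2.1 The Comparator

For an integer $m\le N$, the comparator of [2] is

$$L_*^T:=\min_{S\subseteq[N],\,|S|=m}\ \sum_{k=1}^K\min_{i\in S}L^T_{k,i}.$$

For the analysis, fix an optimal pool $S$ and a map $\pi:[K]\to S$ with $L_*^T=\sum_kL^T_{k,\pi(k)}$. The map need not be onto.

### 2.2 From Losses to Gains

Given $\eta>0$, define the *gain* of expert $i$ on round $t$, and the total gain of the comparator, by

$$g_i^t:=\frac{e^{-\eta\ell_i^t}}{\sum_jz_j^te^{-\eta\ell_j^t}},\qquad G:=\prod_{t=1}^Tg^t_{\pi(\kappa(t))}.$$

With $c_\eta=\eta/(1-e^{-\eta})$, the usual inequality for exponential weights reads

$$\hat L^T\le c_\eta L_*^T+\frac{c_\eta}{\eta}\ln G.\tag{1}$$

It holds for any choice of the vectors $\boldsymbol z^t$, and its short proof is recalled in Appendix A. It remains to bound $G$.

## 3 The Mixing Algorithm

The algorithm of [2] can be written as follows.

---

**Algorithm 1** Multitask Mixing [2]

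1. Give every task $k$ the uniform vector $\mathbf w_k^0=\frac1N\mathbf 1$.
2. **For** $t=1,\dots,T$:
   - Predict with $\boldsymbol z^t=\sum_k\beta_t(k)\,\mathbf w_k^{t-1}$, where $\beta_t$ is the distribution on tasks defined below.
   - Set $w^t_{\kappa(t),i}=g_i^tz_i^t$ for all $i$, and keep $\mathbf w_k^t=\mathbf w_k^{t-1}$ for $k\ne\kappa(t)$.

---

**Definition 1.** *List the tasks seen before round $t$, most recently seen first. The* rank *$\rho_t(k)$ is the position of $k$ in this list, or $\infty$ if $k$ is absent.*

During a round, the current task moves to rank 1 and every other finite rank grows by at most one. (One may also count round $t$ itself when ranking. Appendix A shows that the same bounds then hold.)

Let $m\ge3$. If round $t$ is not a switch, set $\beta_t(\kappa(t))=1$. This includes round 1, where the choice is immaterial because all stored vectors are equal. On a switch, set

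$$\beta_t(\kappa(t))=1-\frac2m,\qquad\beta_t(k)=\frac{2}{mZ_t\,\rho_t(k)^2}\quad\text{for }k\ne\kappa(t),$$

where $Z_t=\sum_{k\ne\kappa(t)}\rho_t(k)^{-2}<2$. This is the scheme of [2]. On every round that opens a block, it satisfies

$$\beta_t(\kappa(t))\ge\frac{m-2}{m}\qquad\text{and}\qquad\beta_t(k)\ge\frac1{m\,\rho_t(k)^2}\quad\text{for all }k.\tag{2}$$

For $k=\kappa(t)$, the second inequality follows from the first.

### 3.1 The Loss Bound

At the start of round $t\le T+1$, let the *holder* of an expert $i\in S$ be the most recently seen task $k$ with $\pi(k)=i$, if there is one. Different experts have different holders. Define

$$v_i^t:=\begin{cases}w^{t-1}_{k,i}/\rho_t(k)^2&\text{if $i$ has holder $k$,}\\[2pt](m-2)/N&\text{if $i$ has no holder,}\end{cases}\qquad\qquad P_t:=\prod_{i\in S}v_i^t.$$

**Lemma 1.** *Let $i=\pi(\kappa(t))$. If round $t$ opens a block, then $P_{t+1}\ge g_i^tP_t/m^3$. Otherwise $P_{t+1}=g_i^tP_t$.*

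*Proof.* After the round, the holder of $i$ is $\kappa(t)$ and has rank 1, so $v_i^{t+1}=g_i^tz_i^t$. If the round does not open a block, then $z_i^t=v_i^t$ and no other factor changes.

Suppose it opens a block. Keep one term of the mixture $z_i^t$: that of the holder of $i$ or, if there is none, that of $\kappa(t)$, whose vector is then still uniform. Either way, (2) gives $z_i^t\ge v_i^t/m$. Hence

$$v_i^{t+1}\ge g_i^tv_i^t/m.\tag{3}$$

The other experts keep their holders, if they have any, and the vectors of these holders do not change. There are at most $m-1$ such holders. Their ranks are distinct positive integers, and each grows by at most one. Since $(r+1)/r$ decreases in $r$, the product of these ranks grows by a factor of at most

$$\frac21\cdot\frac32\cdots\frac m{m-1}=m.\tag{4}$$

Therefore $\prod_{j\in S\setminus\{i\}}v_j^{t+1}\ge m^{-2}\prod_{j\in S\setminus\{i\}}v_j^t$. Multiply this by (3). □

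**Theorem 1.** *Let $3\le m\le N$. On any sequence of tasks with $B$ blocks, Algorithm 1 satisfies*

$$\hat L^T\le c_\eta L_*^T+\frac{c_\eta}{\eta}\left(m\ln\frac N{m-2}+3B\ln m\right).$$

*Proof.* Every $v_i^t$ is at most 1, so Lemma 1 gives

$$1\ge P_{T+1}\ge\frac{G\,P_1}{m^{3B}}=\frac{G}{m^{3B}}\left(\frac{m-2}N\right)^m.$$

Substitute the resulting bound on $G$ into (1). □

### 3.2 Consequences

Counting blocks yields Theorem 3 and Corollary 2 of [2].

**Corollary 1.** *If the task switches at every step, the bound of Theorem 1 holds with $B=T$. If the rounds of each task are contiguous, it holds with $K$ in place of $B$.*

Corollary 1 of [2] is stated with the number of switches, $n=B-1$. We obtain that form too, because the first two blocks together cost no more than $m^3$. The computation is in Appendix A.

**Corollary 2.** *If there are $n\ge1$ switches, the bound of Theorem 1 holds with $n$ in place of $B$.*

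The condition $n\ge1$ is not stated in [2], but it is necessary, as an example in the appendix shows.

## 4 Predicting without a Charge for Switches

Koolen, Adamskiy and Warmuth [8] showed that a different efficient forecaster has a bound independent of the number of switches (see also [9]). They introduce a specialist for each expert and each subset of tasks, and then collapse the resulting $N2^K$ weights. The forecaster and the bound below are theirs. We only observe that a product over the pool verifies the bound directly.

---

**Algorithm 2** The forecaster of [8], in product form

1. Start with $x_{k,i}=1$ for all $k,i$. Maintain $u_i=\prod_{k=1}^K(m-1+x_{k,i})$.
2. **For** $t=1,\dots,T$, with $k=\kappa(t)$:
   - Predict with $z_i^t$ proportional to $a_i=u_i\,x_{k,i}/(m-1+x_{k,i})$.
   - Multiply $x_{k,i}$ by $g_i^t$ for all $i$.

---

Only one factor of each $u_i$ changes, so a round takes $O(N)$ operations.

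**Theorem 2** ([8]). *Let $2\le m\le N$. On any sequence of tasks, Algorithm 2 satisfies*

$$\hat L^T\le c_\eta L_*^T+\frac{c_\eta}\eta\left(m\ln\frac Nm+K\ln(em)\right).$$

*Proof.* A round adds $a_i(g_i^t-1)$ to $u_i$. These increments sum to zero, because $\sum_iz_i^tg_i^t=1$. Hence $\sum_iu_i=Nm^K$ throughout. At the end $G=\prod_kx_{k,\pi(k)}$, and the arithmetic-geometric mean inequality gives

$$(m-1)^{(m-1)K}\,G\le\prod_{i\in S}u_i\le\left(\frac{Nm^K}{m}\right)^m.$$

Since $m^m/(m-1)^{m-1}\le em$, we have $G\le(N/m)^m(em)^K$. Apply (1). □

## 5 Conclusion

We end with two questions suggested by Lemma 1.

The constant 3 in Theorem 1 splits as $1+2$, with one unit for mixing and two for the quadratic decay in the rank. Inequality (3) keeps only one component of the mixture. Do the discarded components give Algorithm 1 a smaller constant?

Inequality (4) uses only that the holders occupy distinct positions, each of which slips by at most one. Are there other rules for maintaining the list of tasks that admit such a one-round estimate while storing far fewer than $K$ vectors?

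## A Proofs

*Proof (of Inequality (1)).* The argument is standard [1]. Using $e^{-\eta x}\le1-(1-e^{-\eta})x$ on $[0,1]$ and the convexity of $\ell$,

$$\sum_jz_j^te^{-\eta\ell_j^t}\le1-(1-e^{-\eta})\hat\ell^t\le e^{-\eta\hat\ell^t/c_\eta}.$$

Thus $\hat\ell^t\le c_\eta(\ell_i^t+\eta^{-1}\ln g_i^t)$ for every $i$. Take $i=\pi(\kappa(t))$ and sum over $t$. □

If $\ell$ is $\eta$-exp-concave, bounded or not, the sum on the left is at most $e^{-\eta\hat\ell^t}$ by definition. All our bounds then hold with 1 in place of $c_\eta$.

*Proof (of Corollary 2).* Write $i=\pi(\kappa(t))$ for the round under consideration. On round 1 we have $z_i^1=1/N=v_i^1/(m-2)$ and there are no holders, so $P_2=g_i^1P_1/(m-2)$. Before the first switch only one task has been seen. On that switch the factor in (4) is therefore at most 2, and $P_{t+1}\ge g_i^tP_t/(4m)$. Since $4m(m-2)\le m^3$, the proof of Theorem 1 goes through with $m^{3(B-1)}$ in place of $m^{3B}$. □

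To see that $n=0$ must be excluded, take one task, $m=N$, the absolute loss and $y^t=0$. Let one expert always predict 0 and the rest always predict 1, so that $L_*^T=0$. The forecaster loses at least $1/2$ on each round with $t-1\le\eta^{-1}\ln(N-1)$. For large $T$ its total loss is thus at least $\ln(N-1)/(2\eta)$, whereas $N\ln\frac N{N-2}\to2$ as $N\to\infty$.

*Proof (of Lemma 1 when round $t$ counts toward the ranks).* Under this convention $\beta_t$ is defined with $\rho_{t+1}$ in place of $\rho_t$, so $Z_t\le\sum_{r\ge2}r^{-2}<1$. Keep the definition of $P_t$. The argument changes only on a switch where $i$ has a holder $k\ne\kappa(t)$. In that case

$$z_i^t\ge\frac2m\left(\frac{\rho_t(k)}{\rho_{t+1}(k)}\right)^2v_i^t.$$

Include $k$ among the holders in (4). The product now has at most $m$ factors and is at most $m+1$. For $m\ge3$ this gives

$$P_{t+1}\ge\frac{2\,g_i^tP_t}{m(m+1)^2}\ge\frac{g_i^tP_t}{m^3}.$$

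On the first switch the product is still at most 2, so Corollary 2 is also unaffected. □
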